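# When Does Stocking Less Teach More About Substitution? Bayesian Inventory Management with a Known Demand Distribution and Unobserved Lost Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who observes lost sales should "stock less" to learn the probability that customers accept a substitute. Chen and Plambeck (2008) proved this, and showed by example that it can fail when lost sales are hidden, even if the demand distribution is known. We ask which known demand distributions restore the result. Costs may vary by period.

We prove that if demand is log-concave, lowering the inventory level spreads the posterior mean of the substitution probability in the convex order, for every prior. The Bayesian optimal level is then at most the level that ignores learning, and hence at most the myopic level, provided that there are two periods or the prior has two support points. Log-concavity is also necessary for the two-period guarantee when the demand mass function is strictly decreasing, or when the guarantee must hold throughout a power series family. With three periods and three support points, log-concavity is not sufficient.

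For arbitrary horizons and priors, we consider demand with an exponential moment and a gap-free support starting at zero. We give an exact moment criterion for lower inventory to be more informative in Blackwell's sense. Poisson demand, binomial demand, and negative binomial demand with shape at least one satisfy it, so for them "stock less" always holds, for perishable and nonperishable products. The threshold of one on the shape is sharp.

*Key words:* Bayesian inventory management; unobserved lost sales; substitution probability; comparison of experiments; log-concavity; complete monotonicity

## 1. Introduction

A store that sells out of one brand can count the customers who take the replacement it offers. It usually cannot count those who walk away. Carrying one unit less puts the offer to one more customer, which ought to reveal more about willingness to substitute. But the store sees only the number of acceptances, and the number of offers is random and hidden. This paper asks when the extra offer is informative.

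The Bayesian inventory literature has concentrated on learning about demand. For perishable products, censoring gives a reason to stock more (Harpaz et al. 1982, Lariviere and Porteus 1999, Ding et al. 2002). Later work develops bounds and heuristics (Chen 2010), uses stockout times (Jain et al. 2015), and measures the cost of myopia (Besbes et al. 2022). Work on unknown substitution behavior mainly concerns estimation (Anupindi et al. 1998, Wang et al. 2026) or regret (Chen and Chao 2020), rather than the direction in which learning moves the optimal order.

The closest work is Chen and Plambeck (2008). Their Theorem 2 shows that learning about substitution lowers the optimal inventory level when lost sales are observed. For unobserved lost sales, their Remark 1 records that either direction is possible even with a known demand distribution. Their Proposition 5 treats a two-period case with unknown exponential demand and a substitution probability equal to zero or one. We know of no earlier condition on the demand distribution that determines the direction in the setting of their Remark 1.

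We give two such conditions. The first is log-concavity. It orders the posterior means for every prior, which settles two-period problems, and problems of any length with a two-point prior (Theorem 1). It is also necessary in the two senses stated in Theorem 2. In particular, any drop in the hazard rate of demand permits a reversal. In the example of Chen and Plambeck, the hazard rate drops from $1/3$ to $1/6$.

The second condition is that a ratio of binomial moments of the excess demand be completely monotone. Under mild assumptions on the support and tail, it characterizes when the data at each inventory level can be simulated from the data at the level below (Theorem 3). It gives "stock less" for all priors and horizons. We verify it for Poisson and binomial demand, and for negative binomial demand with shape at least one (Theorem 4). Table 1 collects the results.

**Table 1. Does "Stock Less" Hold with a Known Demand Distribution and Unobserved Lost Sales?**

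| Demand distribution | Two periods, or a two-point prior | Any horizon and prior |
|---|---|---|
| Poisson, binomial, or negative binomial with shape $\ge1$ | Always | Always |
| Log-concave | Always | Not for every such distribution |
| Hazard rate drops somewhere, or strictly decreasing but not log-concave | Fails for some costs and prior | Fails for some costs and prior |

*Notes.* The benchmark is the optimal level of a manager who treats the prior mean as the true substitution probability. It is at most the myopic level, and equals it for a perishable product. The negative results use costs that differ between periods.

Our comparisons use the informativeness order of Blackwell (1953) and the convex order of posterior means, which Ganuza and Penalva (2010) call integral precision. K. Chen (2025) studies related rankings for two-action problems. The usual route to the convex order, through Lehmann (1988), requires monotone likelihood ratios. These can fail here even for Poisson demand. We instead combine a sign-change argument of the kind in Karlin (1968) with an inequality for Pólya urns. Theorem 3 is a counterpart, for binomial thinning, of the convolution criterion for location experiments (see Torgersen 1972).

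Section 2 sets up the model and treats log-concave demand. Section 3 treats arbitrary horizons and priors. The propositions are proved in the appendix.

## 2. Bayesian Inventory Management with Log-Concave Demand

### 2.1. Model

We use the model of Chen and Plambeck (2008, §2.3.1), with costs allowed to depend on the period. Demands in periods $1,\dots,N$ are independent copies of a nonnegative integer variable $\xi$. Its mass function $f$ is known and has finite mean. Let $F(y)=\Pr(\xi\le y)$ and $\bar F=1-F$.

Each customer who finds no stock accepts a substitute with probability $p$, independently of the others. At inventory level $y$, the manager observes only total sales,
$$X_y=\min(\xi,y)+\operatorname{Bin}\big((\xi-y)^+,p\big).$$
The parameter $p\in[0,1]$ has prior $\pi$, with mean $\bar\pi$. Write $\pi^y$ for the random posterior after observing $X_y$, and $\hat p_y$ for its mean.

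Up to a constant, expected profit in period $i$ is
$$R_i(y,p)=-o_iE(y-\xi)^+-(u_i-m_ip)E(\xi-y)^+ .$$
Here $o_i>0$ is the overage cost, $u_i$ is the underage cost, and $m_i\in[0,u_i]$ is the margin on the substitute. With $\Delta$ denoting a forward difference,
$$\Delta R_i(y,p)=(u_i-m_ip)\bar F(y)-o_iF(y).\tag{1}$$
In the notation of Chen and Plambeck, their nonperishable model is the case $u_i=r+q-c$, $m_i=m$, $o_i=h+(1-\delta)c$ for $i<N$, and $o_N=h+c-\delta c_s$.

Let $\delta\in(0,1]$ be the discount factor. Set $\chi=1$ for a nonperishable product and $\chi=0$ for a perishable one. The optimality equations are
$$v_i(z,\pi)=\max_{y\ge z}G_i(y,\pi),\qquad G_i(y,\pi)=R_i(y,\bar\pi)+\delta E\,v_{i+1}\big(\chi(y-\xi)^+,\pi^y\big),$$
with $v_{N+1}(z,\pi)=\Phi(\pi)$. We take $\Phi=0$ unless we explicitly allow a *terminal decision*. That term means $\Phi(\pi)=\max_j\int g_j\,d\pi$ for finitely many bounded measurable functions $g_j$. It represents a later use of what has been learned, such as a capacity choice.

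Each $v_i(z,\pi)$ is nonincreasing in $z$. It is convex in $\pi$, because it is a supremum over policies of linear functions of $\pi$.

A manager who treats $\bar\pi$ as the true value of $p$ solves the same equations without updating. Denote her functions by $v_i^C$ and $G_i^C$, for "certainty equivalent." Let $y^U$, $y^C$, and $y^M$ be the smallest maximizers of $G_1(\cdot,\pi)$, $G_1^C$, and $R_1(\cdot,\bar\pi)$. These are the Bayesian optimal, certainty-equivalent, and myopic levels. We state results for Period 1, since every period is the first period of the remaining problem.

Learning enters through the *information term*
$$I_i(y,\pi)=E\,v_{i+1}(0,\pi^y).$$
Because $\pi^y=\pi$ whenever stock is left over,
$$\Delta G_i(y,\pi)=\Delta R_i(y,\bar\pi)+\delta\chi\sum_{x=0}^yf(x)\Delta v_{i+1}(y-x,\pi)+\delta\Delta I_i(y,\pi).\tag{2}$$

**Proposition 1.** *Fix $\pi$, and allow a terminal decision.*

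(a) *We have $y^C\le y^M$, with equality if $\chi=0$ or $N=1$. If $I_i(\cdot,\pi)$ is nonincreasing for every $i$, then $y^U\le y^C$.*

(b) *Suppose that $\chi=0$ or $N=1$. If $f(y)>0$ and $\Delta I_1(y,\pi)>0$, then the Period 1 costs can be chosen so that $y^M=y<y^U$.*

The induction behind part (a) is that of Chen and Plambeck (2008, Theorem 2). Our task is to determine the sign of $\Delta I_i$ when lost sales are hidden.

To compare levels $y$ and $y+1$, put
$$a_n=f(y+n),\qquad n^*=\sup\{n:a_n>0\},\qquad b(k\mid n,p)=\binom nkp^k(1-p)^{n-k}.$$
The probabilities of selling out and making $k$ substitute sales at levels $y$ and $y+1$ are, respectively,
$$P_p(k)=\sum_{n\ge k}a_nb(k\mid n,p),\qquad Q_p(k)=\sum_{n\ge k}a_{n+1}b(k\mid n,p).$$
Set $H_p(0)=a_0$ and $H_p(k)=pQ_p(k-1)$ for $k\ge1$. Conditioning on the decision of customer $y+1$, as in Lemma A1 of Chen and Plambeck, gives
$$P_p(k)=H_p(k)+(1-p)Q_p(k)=Q_p(k)+H_p(k)-H_p(k+1).\tag{3}$$

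### 2.2. Ordering the Posterior Means

We call $f$ *log-concave* if its support is an interval of integers and $f(n+1)^2\ge f(n)f(n+2)$ for all $n$.

Even then, more substitute sales need not signal a larger $p$. The score $\partial_p\log P_p(k)$ at $p=1$ equals $k-(k+1)a_{k+1}/a_k$. For Poisson demand with mean 12 and $y=1$, it is $-6$ at $k=0$, is $-7$ at $k=1$, and is positive for large $k$. We must therefore compare arbitrary sets of outcomes, and not only tails.

Fix $t\in(0,1)$. Call a function $g$ of $p$ *favorable* if $(t-p)g(p)\ge0$ on $[0,1]$. Sums of favorable functions are favorable.

**Proposition 2.** *Suppose that $f$ is log-concave and $\bar F(y)>0$.*

(a) *The ratios $w_k=Q_t(k)/P_t(k)$, $0\le k\le n^*$, are nonincreasing in $k$. Each function $w_kP_p(k)-Q_p(k)$ is favorable.*

(b) *For $0\le l\le s\le n^*$, the following function is favorable:*
$$\frac{H_t(s)-H_t(l)}{P_t(s)}\,P_p(s)-H_p(s)+H_p(l).$$

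(c) *For $1\le s\le n^*$, the function $\dfrac{H_t(s)}{P_t(s)}P_p(s)-H_p(s)$ is favorable.*

Part (b) is the main step, and it is where the Pólya urn is used.

**Theorem 1.** *Suppose that $f$ is log-concave.*

(a) *For every prior, every level $y$, and every convex function $\varphi$,*
$$E\varphi(\hat p_{y+1})\le E\varphi(\hat p_y).$$

(b) *If $N=2$, or if the prior has two support points, then $y^U\le y^C\le y^M$. This holds for all costs and for both perishable and nonperishable products.*

**Proof.** (a) If $\bar F(y)=0$, neither level is informative, so assume $\bar F(y)>0$. Define
$$L_y(t)=E(t-\hat p_y)^+.$$
Both posterior means lie in $[0,1]$ and have expectation $\bar\pi$. It therefore suffices to show that $L_{y+1}(t)\le L_y(t)$ for $t\in(0,1)$ (Shaked and Shanthikumar 2007, §3.A).

Write $\langle g\rangle=\int(t-p)g(p)\,\pi(dp)$, so that $\langle g\rangle\ge0$ for favorable $g$. Then
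$$\begin{aligned}L_y(t)&=\Pr(\xi<y)\langle1\rangle^++\sum_k\langle P(k)\rangle^+,\\ L_{y+1}(t)&=\big(\Pr(\xi<y)+a_0\big)\langle1\rangle^++\sum_k\langle Q(k)\rangle^+.\end{aligned}\tag{4}$$

*Step 1. A run of outcomes.* Let $0\le l\le j<n^*$. We construct weights $\phi_k\in[0,1]$, supported on $\{l,\dots,j+1\}$, for which
$$\sum_k\phi_kP_p(k)-\sum_{k=l}^jQ_p(k)\tag{5}$$
is favorable.

Let $s$ be the largest index in $\{l,\dots,j+1\}$ with $H_t(s)\ge H_t(l)$. Set
$$\gamma=\frac{H_t(s)-H_t(l)}{P_t(s)}\ge0,\qquad \phi_k=\mathbf 1\{l\le k<s\}+\gamma\mathbf 1\{k=s\}+w_k\mathbf 1\{s\le k\le j\}.$$
By (3), expression (5) equals
$$\big[\gamma P_p(s)-H_p(s)+H_p(l)\big]+\sum_{k=s}^j\big[w_kP_p(k)-Q_p(k)\big].$$
This is favorable by Proposition 2(a) and (b).

It remains to check that $\phi_k\le1$. If $s=j+1$, then $\gamma\le H_t(s)/P_t(s)\le1$ by (3). If $s\le j$, then $H_t(s+1)<H_t(l)$, and (3) gives
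$$\phi_sP_t(s)=H_t(s)-H_t(l)+Q_t(s)=P_t(s)+H_t(s+1)-H_t(l)<P_t(s).$$
Hence $\phi_s<1$, and $w_k\le w_s\le\phi_s<1$ for $s<k\le j$.

*Step 2. Thresholds $t\le\bar\pi$.* Here $\langle1\rangle^+=0$. Note that $Q_p(k)=0$ for $k\ge n^*$. Let $S$ be a finite subset of $\{k:0\le k<n^*\}$, and split it into maximal runs. The weights that Step 1 assigns to different runs have disjoint supports. Therefore
$$\sum_{k\in S}\langle Q(k)\rangle\le\sum_k\langle P(k)\rangle^+.$$
Taking the supremum over $S$ gives $L_{y+1}(t)\le L_y(t)$.

*Step 3. Thresholds $t>\bar\pi$.* Since $Q_p(0)$ is nonincreasing in $p$, we have $\langle Q(0)\rangle\ge Q_t(0)\langle1\rangle\ge0$. The supremum may thus be restricted to sets $S$ containing 0.

For the first run $\{0,\dots,j\}$, put weight one on $0,\dots,j$ and weight $\gamma'=H_t(j+1)/P_t(j+1)\le1$ on $j+1$. By (3),
$$\sum_k\phi_kP_p(k)-a_0-\sum_{k=0}^jQ_p(k)=\gamma'P_p(j+1)-H_p(j+1),$$
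which is favorable by Proposition 2(c). Treating the other runs as in Step 1, we obtain
$$a_0\langle1\rangle+\sum_{k\in S}\langle Q(k)\rangle\le\sum_k\langle P(k)\rangle^+.$$
Taking the supremum and using (4) proves (a).

(b) If $N=2$, then $I_2=0$ and $v_2(0,\pi)=\max_yR_2(y,\bar\pi)$ is a convex function of $\bar\pi$. If the prior has two support points, every posterior is an affine function of its mean, so every $v_i(0,\cdot)$ is a convex function of the mean. In either case, part (a) makes each $I_i(\cdot,\pi)$ nonincreasing, and Proposition 1(a) applies. □

### 2.3. When the Manager Stocks More

The *hazard rate* of demand at $n$ is $f(n)/\Pr(\xi\ge n)$.

**Proposition 3.** *Suppose that one of the following holds for some $y$ with $\bar F(y)>0$:*

(i) *the hazard rate is lower at $y+1$ than at $y$;*

(ii) *$f(y+1)^2<f(y)f(y+2)$ and $f(y+1)>f(y+2)\ge f(y+3)\ge\cdots$.*

*Then, for any $\delta$ and $\chi$, there are a two-point prior and two-period costs for which $y^U>y^C$. The costs satisfy $u_1=u_2$, $m_1=m_2$, and $o_1<o_2$.*

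For a nonperishable product, these costs are an instance of the original model of Chen and Plambeck, with zero salvage value. For a perishable product, the conclusion reads $y^U>y^M$.

Fix $\delta$ and $\chi$. Say that $f$ has the *two-period stock-less property* if $y^U\le y^C$ for $N=2$, all priors, and all costs.

**Theorem 2.** (a) *Suppose that $f$ has support $\{0,\dots,\bar n\}$, with $\bar n\le\infty$, and is strictly decreasing there. Then $f$ has the two-period stock-less property if and only if it is log-concave.*

(b) *For any $f$, consider the power series family $f_\theta(n)\propto\theta^nf(n)$, $0<\theta\le1$. All its members have the two-period stock-less property if and only if $f$ is log-concave.*

**Proof.** Multiplication by $\theta^n$ preserves log-concavity, so both "if" statements follow from Theorem 1. The "only if" statement in (a) follows from Proposition 3(ii).

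For (b), suppose that $f$ is not log-concave. If its support has a gap, the hazard rate drops to zero there, and Proposition 3(i) applies. Otherwise, three consecutive support points satisfy $f(y+1)/f(y)<f(y+2)/f(y+1)$. As $\theta\downarrow0$, the reciprocal hazard rate of $f_\theta$ at a support point $n$ is
$$1+\theta f(n+1)/f(n)+O(\theta^2).$$
Proposition 3(i) therefore applies to $f_\theta$ for small $\theta$. □

#### 2.3.1. Three Periods and Three Support Points

The restriction in Theorem 1(b) cannot be dropped. With a third period, the manager must decide in Period 2 whether to experiment again, and that decision depends on more than the posterior mean.

**Proposition 4.** *Consider the log-concave distribution*
$$f(0)=\epsilon^2,\qquad \big(f(1),f(2),f(3)\big)=(1-\epsilon^2)(4,2,1)/7.$$
*Let the prior put masses $9\epsilon$, $16\epsilon$, and $1-25\epsilon$ on $p=0$, $1/2$, and $1$. For all small $\epsilon>0$, there is a three-period perishable problem, with $\delta=1$ and period-dependent costs, in which $y^U>y^M$.*

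## 3. Arbitrary Horizons and Priors

We say that $X_{y+1}$ is a *garbling* of $X_y$ if a randomized function of $X_y$, not depending on $p$, has the law of $X_{y+1}$ for every $p$. This is Blackwell's definition of $X_y$ being at least as informative as $X_{y+1}$.

### 3.1. A Moment Criterion

Suppose that $f$ has support $\{0,\dots,\bar n\}$, with $\bar n\le\infty$. Define the binomial moments of the excess demand and their ratios by
$$B_k(y)=\sum_{n\ge0}f(y+n)\binom nk,\qquad \mu_k(y)=\frac{B_k(y+1)}{B_k(y)}\quad(0\le k\le\bar n-y).$$
A finite or infinite sequence $(x_k)$ is *completely monotone* if $(-\Delta)^ix_k\ge0$ for all $i,k\ge0$ such that $k+i$ is in its range. Differences of $\mu_k(y)$ are taken in $k$.

**Theorem 3.** *Suppose that $f$ has support $\{0,\dots,\bar n\}$, with $\bar n\le\infty$, and that $Ee^{\zeta\xi}<\infty$ for some $\zeta>0$. The following are equivalent:*

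(i) *For every $y<\bar n$, the sequence $(\mu_k(y))_k$ is completely monotone.*

(ii) *For every $y$, $X_{y+1}$ is a garbling of $X_y$.*

(iii) *We have $y^U\le y^C\le y^M$ for all horizons, priors, costs, and terminal decisions, whether or not the product is perishable.*

**Proof.** For a fixed $y<\bar n$, write $\mu_k=\mu_k(y)$. For $0\le j\le k\le n^*$, define the usual array from the Hausdorff moment problem (Feller 1971, Chapter VII):
$$M(k,j)=\binom kj(-\Delta)^{k-j}\mu_j=\sum_{i=j}^k\binom ki\binom ij(-1)^{i-j}\mu_i.$$
Condition (i) says that these arrays are nonnegative. Binomial inversion gives
$$\sum_jM(k,j)\binom ji=\binom ki\mu_i.\tag{6}$$

*(i) implies (ii).* For $y\ge\bar n$, both observations equal $\xi$. For $y<\bar n$, use the following rule. If $X_y<y$, report $X_y$. If $X_y=y+k$, report $y+1+j$ with probability $M(k,j)$, and report $y$ with probability $1-\mu_0$. These probabilities sum to one by (6).

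The report equals $y$ with probability $B_0(y)(1-\mu_0)=f(y)$, as required. The $i$th binomial moment of $P_p$ is $p^iB_i(y)$. By (6), the measure $j\mapsto\sum_kP_p(k)M(k,j)$ has $i$th binomial moment $p^iB_i(y+1)$, which is that of $Q_p$. The generating functions of both measures converge on a disc of radius greater than one, and all their derivatives agree at 1. The measures therefore coincide.

*(ii) implies (iii).* Couple the observations through the garbling. Then $\pi^{y+1}=E(\pi^y\mid X_{y+1})$. Convexity of $v_{i+1}(0,\cdot)$ gives $\Delta I_i\le0$, and Proposition 1(a) applies.

*(iii) implies (i).* Suppose that $M(k,j)<0$ for some $y$, $k$, and $j$. Let $Z$ be the set of functions $p\mapsto E_p\phi(X_y)$ with $0\le\phi\le1$. We first show that $p\mapsto Q_p(j)$ is not in $Z$.

Otherwise, $Q_p(j)=C+\sum_l\phi_lP_p(l)$ for some $C\ge0$ and $\phi_l\in[0,1]$. For each $n$,
$$\sum_l\phi_l\,b(l\mid n,p)=\sum_i\binom nip^i\Delta^i\phi_0,$$
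and the $i$th derivative of this polynomial is bounded by $(2n)^i$ on $[0,1]$. All moments of $\xi$ are finite, so we may differentiate termwise and compare Taylor coefficients at $p=0$:
$$C\,\mathbf 1\{i=0\}+B_i(y)\Delta^i\phi_0=(-1)^{i-j}\binom ijB_i(y+1).$$
It follows that
$$\phi_k=\sum_{i=0}^k\binom ki\Delta^i\phi_0=M(k,j)-\frac{C}{B_0(y)}<0,$$
a contradiction.

The set $Z$ is convex. It is compact under pointwise convergence, being a continuous image of $[0,1]^{\mathbb N}$. By the separation theorem, a finitely supported signed measure $\sigma$ of total variation one satisfies
$$\int Q_p(j)\,\sigma(dp)>\max_{0\le\phi\le1}\int E_p\phi(X_y)\,\sigma(dp).$$
Take $N=1$, $\pi=|\sigma|$, $g=d\sigma/d|\sigma|$, and $\Phi(\pi')=(\int g\,d\pi')^+$. The right side equals $I_1(y,\pi)$, and the left side is at most $I_1(y+1,\pi)$. Proposition 1(b) now contradicts (iii). □

When $\bar n=\infty$, Hausdorff's theorem makes the garbling concrete. With probability $1-\mu_0$, the record of the stockout is erased. Otherwise, a retention probability is drawn at random, and each substitute sale is kept independently with that probability.

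**Remark 1.** Neither log-concavity nor condition (i) implies the other. The distribution in Proposition 4 has $\mu(1)=(3/7,1/4,0)$, whose second difference is negative. The distribution $(1,2,5)/8$ on $\{0,1,2\}$ is not log-concave, but $\mu(0)=(7/8,5/12,0)$ and $\mu(1)=(5/7,0)$ are completely monotone. The monotonicity assumption in Theorem 2(a) therefore cannot simply be omitted.

### 3.2. Poisson, Binomial, and Negative Binomial Demand

These distributions satisfy the Katz recursion (see Johnson et al. 1992),
$$(n+1)f(n+1)=(\alpha+\beta n)f(n),\qquad \alpha>0,\quad\beta<1.\tag{7}$$
The Poisson case is $\beta=0$. The binomial case is $\beta<0$ with $\alpha=-\beta\bar n$. The negative binomial case is $0<\beta<1$, with shape $\alpha/\beta$.

**Proposition 5.** *For each of these distributions with $\alpha\ge\beta$, every sequence $(\mu_k(y))_k$ is completely monotone.*

**Theorem 4.** (a) *Suppose that demand is Poisson, binomial, or negative binomial with shape at least one, with known parameters. Then $y^U\le y^C\le y^M$ for all horizons, priors, costs, and terminal decisions, whether or not the product is perishable.*

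(b) *For every negative binomial distribution with shape below one, some two-period problem with a two-point prior has $y^U>y^C$.*

**Proof.** Part (a) follows from Proposition 5 and Theorem 3. If $0<\alpha<\beta$, then
$$f(n+1)/f(n)=\beta+(\alpha-\beta)/(n+1)$$
is strictly increasing and below one. Proposition 3(ii) gives (b). □

A negative binomial distribution has shape at least one exactly when $\operatorname{Var}\xi\le E\xi+(E\xi)^2$. Within this family, the guarantee can thus be checked from the mean and variance. Geometric demand is the boundary case.

## 4. Concluding Remarks

When the demand distribution is known and lost sales are hidden, the shape of that distribution governs whether a smaller order teaches more about substitution. Log-concavity is enough when only the posterior mean matters. For Poisson, binomial, and moderately dispersed negative binomial demand, a smaller order is at least as informative for every decision problem.

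Three questions remain open. We have not characterized the two-period property for an arbitrary single distribution. Our counterexamples use period-dependent costs or a terminal decision, so weaker conditions may suffice for a perishable product with constant costs. Finally, if the demand distribution is also unknown, the incentive to stock more competes with the effect studied here, and our results do not say which prevails.

## Appendix

**Proof of Proposition 1.** (a) By (1) and backward induction, $G_i^C$ is concave and $\Delta v_i^C=\min(0,\Delta G_i^C)$. Its difference satisfies (2) with $v^C$ in place of $v$ and without the last term. Thus $\Delta G_i^C\le\Delta R_i$, with equality if $\chi=0$ or $i=N$. This proves the first assertion.

Now assume that all $\Delta I_i(\cdot,\pi)\le0$. Suppose that $\Delta v_{i+1}(\cdot,\pi)\le\Delta v_{i+1}^C$, which is true for $i=N$. Then (2) gives $\Delta G_i(\cdot,\pi)\le\Delta G_i^C$. There are two cases.

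*Case 1.* If $\Delta G_i^C(z)\ge0$, then $\Delta v_i(z,\pi)\le0=\Delta v_i^C(z)$.

*Case 2.* If $\Delta G_i^C(z)<0$, both objectives decrease from $z$ onward. Hence $\Delta v_i(z,\pi)=\Delta G_i(z,\pi)\le\Delta G_i^C(z)=\Delta v_i^C(z)$.

This completes the induction. In particular, $G_1(\cdot,\pi)$ is nonincreasing from $y^C$ onward, so $y^U\le y^C$.

(b) The term $I_1$ does not depend on the Period 1 costs. Choose $0<\eta<\delta\Delta I_1(y,\pi)$, set $m_1=0$, and define $o_1$ by $o_1F(y)=u_1\bar F(y)+\eta$. Then $\Delta R_1(y,\bar\pi)=-\eta$, and $\Delta R_1(x,\bar\pi)\ge u_1f(y)-\eta$ for $x<y$. For large $u_1$, we have $y^M=y$ and $\Delta G_1(x,\pi)>0$ for all $x\le y$. □

Say that a sequence *has sign pattern $(-,+)$* if no positive term precedes a negative term.

**Lemma A1.** *Let $g$ be continuous on $[0,1]$, with $g(p)=p^k\sum_{n\ge k}d_n(1-p)^{n-k}$ on $(0,1)$. If $g(t)=0$ and $(d_n)$ has sign pattern $(-,+)$, then $g$ is favorable.*

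**Proof.** If no $d_n$ is positive, then $g(t)=0$ forces $g=0$. Otherwise, let $n_0$ be the first index with $d_{n_0}>0$. Every term of $\sum_nd_n(1-p)^{n-n_0}$ is nonincreasing in $p$. The sum vanishes at $t$ and has the sign of $g$ on $(0,1)$. □

**Lemma A2.** *Let $(a_n)$ be log-concave and let $0\le l<s$. Start a Pólya urn with $l$ red and $s-l$ black balls; each step adds one ball of the color drawn. Let $\tau_n$ be the number of red balls when the urn holds $n$ balls, and put $e_n=Ea_{\tau_n}$. Then*
$$\psi_n=\frac1n\Big(1-\frac{e_n}{a_n}\Big)$$
*is nonincreasing on $\{n\ge s:a_n>0\}$.*

**Proof.** Suppose that $a_n,a_{n+1}>0$. Write $\tau=\tau_n$ and $d=n-\tau\ge1$. The urn rule gives $ne_{n+1}=E[\tau a_{\tau+1}+d\,a_\tau]$. Hence
$$n(n+1)(\psi_n-\psi_{n+1})=E\Big[\tau\Big(\frac{a_{\tau+1}}{a_{n+1}}-\frac{a_\tau}{a_n}\Big)\Big]+E\Big[1+d\frac{a_\tau}{a_{n+1}}-(d+1)\frac{a_\tau}{a_n}\Big].$$
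Both integrands are nonnegative if $a_\tau=0$. If $a_\tau>0$, the first is nonnegative because $a_{\tau+1}/a_\tau\ge a_{n+1}/a_n$. For the second, log-concavity gives $a_n^{d+1}\ge a_\tau a_{n+1}^d$. Combining this with the arithmetic–geometric mean inequality,
$$1+d\frac{a_\tau}{a_{n+1}}\ge(d+1)\Big(\frac{a_\tau}{a_{n+1}}\Big)^{d/(d+1)}\ge(d+1)\frac{a_\tau}{a_n}.\qquad\square$$

**Proof of Proposition 2.** All the functions in the statement are continuous and vanish at $t$.

(a) By log-concavity, $(w_ka_n-a_{n+1})_n$ has sign pattern $(-,+)$. Lemma A1 therefore applies to
$$w_kP_p(k)-Q_p(k)=\sum_{n\ge k}(w_ka_n-a_{n+1})\,b(k\mid n,p).$$
At $p=t$ this sum is zero. Multiply its $n$th term by
$$\frac{b(k+1\mid n,t)}{b(k\mid n,t)}=\frac{(n-k)t}{(k+1)(1-t)},$$
which increases in $n$. By the sign pattern, the new sum is nonnegative. Thus $w_kP_t(k+1)\ge Q_t(k+1)$, which gives $w_{k+1}\le w_k$.

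(b) The case $l=s$ is trivial, so let $l<s$ and $0<p<1$. Let $T_k$ be the time of the $k$th success in an infinite Bernoulli($p$) sequence, with $T_0=0$. Then $H_p(k)=Ea_{T_k}$.

Given $T_s=n$, the $s$ increments of $T$ form a uniformly distributed composition of $n$ into positive parts. This is also the law of the color counts in a Pólya urn that starts with one ball of each of $s$ colors and has grown to $n$ balls. Calling the first $l$ colors red shows that $E[a_{T_l}\mid T_s=n]=e_n$, which does not depend on $p$.

Let $\gamma=(H_t(s)-H_t(l))/P_t(s)$. Since $\binom ns=\frac ns\binom{n-1}{s-1}$,
$$\gamma P_p(s)-H_p(s)+H_p(l)=\sum_{n\ge s}\binom{n-1}{s-1}p^s(1-p)^{n-s}\Big[\frac{\gamma n}{s}a_n-a_n+e_n\Big].$$
Below the support of $(a_n)$, the bracket is zero. On the support, it equals $na_n(\gamma/s-\psi_n)$. Above the support, it equals $e_n\ge0$. By Lemma A2, the brackets have sign pattern $(-,+)$, and Lemma A1 applies.

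(c) The same expansion has brackets $a_n(\gamma'n/s-1)$, where $\gamma'=H_t(s)/P_t(s)$. These also have sign pattern $(-,+)$. □

**Proof of Proposition 3.** In both cases $f(y)>0$.

*Step 1. The prior.* Put equal mass on $p_0<1$ and on 1. For $p_0<t<\bar\pi$, formula (4) shows that $L_{y+1}(t)>L_y(t)$ exactly when
$$\sum_k\big(Q_{p_0}(k)-\lambda Q_1(k)\big)^+>\sum_k\big(P_{p_0}(k)-\lambda P_1(k)\big)^+,\tag{8}$$
where $\lambda=(1-t)/(t-p_0)$. Every $\lambda>1$ arises from such a $t$.

In case (i), take $p_0=0$ and $\lambda=\Pr(\xi\ge y)/f(y)>1$. The right side of (8) is zero. The left side is $\Pr(\xi\ge y+1)-\lambda f(y+1)>0$.

In case (ii), take $p_0=1-\epsilon$ and $\lambda=1+\rho\epsilon$, where $\rho=a_1/a_0$. As $\epsilon\downarrow0$,
$$\frac{P_{1-\epsilon}(k)-a_k}{\epsilon}\longrightarrow(k+1)a_{k+1}-ka_k$$
in $\ell^1$, and similarly for $Q$. This follows by dominated convergence, since $b(\cdot\mid n,1-\epsilon)$ is within $\ell^1$ distance $2n\epsilon$ of the point mass at $n$ and $E\xi<\infty$. After division by $\epsilon$, the left and right sides of (8) therefore tend to
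$$\sum_{k\ge1}\big(ka_{k+1}-(k-1+\rho)a_k\big)^+\quad\text{and}\quad\sum_{k\ge1}\big((k+1)a_{k+1}-(k+\rho)a_k\big)^+.$$
The $k$th argument on the left exceeds that on the right by $a_k-a_{k+1}\ge0$. For $k=1$, this excess is positive, and so is the left argument $a_2-\rho a_1$. Hence (8) holds for small $\epsilon$.

*Step 2. The costs.* Fix this prior and $t$. Set $m_1=m_2=1$ and $u_1=u_2=u$, and define $o_2$ by $o_2F(y)=(u-t)\bar F(y)$.

The levels $x$ with $F(x)=F(y)$ are $y,\dots,y+d-1$ for some finite $d\ge1$. At these levels, $\Delta R_2(x,p)=\bar F(y)(t-p)$. As $u\to\infty$, $\Delta R_2(x,p)$ tends to $+\infty$ for $x<y$ and to $-\infty$ for $x\ge y+d$, uniformly in $x$ and $p$. Thus, for large $u$ and every belief $\pi'$,
$$v_2(0,\pi')=R_2(y,\bar\pi')+d\bar F(y)(t-\bar\pi')^+.$$
It follows that $\Delta I_1(x,\pi)=d\bar F(y)\big(L_{x+1}(t)-L_x(t)\big)$. This does not depend on $u$, and it is positive at $x=y$.

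Since $N=2$, we have $\Delta G_1=\Delta G_1^C+\delta\Delta I_1$. Put $D=\bar F(y)(\bar\pi-t)>0$. Then $\Delta v_2^C(z)=0$ for $z<y$, and $\Delta v_2^C(y)=-D$. Choose $0<\eta<\min\{D,\delta\Delta I_1(y,\pi)\}$ and define $o_1$ by
$$(o_2-o_1)F(y)=\big(1+\delta\chi f(0)\big)D-\eta.$$
For large $u$, we have $0<o_1<o_2$ and $\Delta G_1^C(y)=-\eta$. For $x<y$, $\Delta G_1^C(x)\to\infty$ as $u\to\infty$. So for large $u$, $y^C=y$ and $\Delta G_1(x,\pi)>0$ for all $x\le y$.

In the nonperishable notation of Chen and Plambeck, these costs are $c_s=q=0$, $c=(o_2-o_1)/\delta$, $h=o_2-c$, and $r=u+c$. □

**Proof of Proposition 4.** Take
$$u_2=m_2=\frac{20}{1-\epsilon^2},\quad o_2=\frac{84}{\epsilon},\qquad u_3=m_3=\frac{32}{1-\epsilon^2},\quad o_3=\frac8{\epsilon^2}.$$
By (1), $\Delta R_2(0,p)=20(1-p)-84\epsilon$ and $\Delta R_3(0,p)=24-32p$. For small $\epsilon$, the overage cost rules out levels above 1 in Period 3, so
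$$v_3(0,\pi')=R_3(0,\bar\pi')+(24-32\bar\pi')^+.\tag{9}$$
The last term is bounded by 24, so levels above 1 are also ruled out in Period 2.

Let $\pi'$ be any posterior reached by stocking 1 or 2 in Period 1. Under $p=1$, the observations 1, 2, and 3 have probabilities bounded away from zero at every level. The observation 0 is uninformative at positive levels. Hence the posterior mean after Period 2 is $1-O(\epsilon)$, unless the manager stocks nothing and sells nothing in that period.

At level 0, the probability of selling nothing is $A(p)=\sum_nf(n)(1-p)^n$. We have $A(0)=1$, $A(1/2)\to3/8$, and $A(1)=\epsilon^2$. Under $\pi'$, the odds of $p=1/2$ against $p=1$ are at least $4\epsilon$. So after this event the posterior mean is at most $1/2+O(\epsilon)$. The last term of (9) is therefore positive after this event and zero otherwise.

It follows that, on these posteriors $\pi'$, both $G_2(0,\pi')$ and $G_2(1,\pi')$ agree with fixed linear functions of $\pi'$. Their difference is $\int g\,d\pi'$, where
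$$g(p)=A(p)(24-32p)-20(1-p)+84\epsilon.$$
Thus $v_2(0,\pi')$ is a linear function plus $(-\int g\,d\pi')^+$. For $y=1,2$, up to a common constant,
$$I_1(y,\pi)=\sum_x\Big(-\int g(p)\Pr\nolimits_p(X_y=x)\,\pi(dp)\Big)^+.$$

Now $g(0)\to4$, $g(1/2)\to-7$, and $g(1)/\epsilon\to84$. The masses of $g\pi/\epsilon$ at $0,\frac12,1$ therefore tend to $(36,-112,84)$. Their sum is positive, so uninformative observations contribute zero. The other observations are listed below.

| Observation | Limit of $7\Pr_p$ at $p=0,\frac12,1$ | Inner product with $(36,-112,84)$ |
|---|---|---|
| $X_1=1$ | $(7,\ 21/4,\ 4)$ | $0$ |
| $X_1=2$ | $(0,\ 3/2,\ 2)$ | $0$ |
| $X_1=3$ | $(0,\ 1/4,\ 1)$ | $56$ |
| $X_2=2$ | $(3,\ 5/2,\ 2)$ | $-4$ |
| $X_2=3$ | $(0,\ 1/2,\ 1)$ | $28$ |

Hence $\Delta I_1(1,\pi)=4\epsilon/7+o(\epsilon)>0$ for small $\epsilon$. Proposition 1(b) supplies the Period 1 costs. □

**Proof of Proposition 5.** Completely monotone sequences are closed under nonnegative linear combinations and pointwise limits. They are closed under products by the Leibniz rule for differences. The sequence $1/(k+C)$ is completely monotone for every $C>0$.

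*Step 1. A recursion in $y$.* Let $y,k\ge1$. Multiply (7) by $\binom{n-y}{k-1}$ and sum over $n\ge y$. This gives
$$kB_k(y)+yB_{k-1}(y+1)=\big(\alpha+\beta(y+k-1)\big)B_{k-1}(y)+\beta kB_k(y).$$
Pascal's rule gives $B_{k-1}(y+1)=B_k(y)-B_k(y+1)$ and $B_{k-1}(y)=B_k(y-1)-B_k(y)$. With $\kappa=\alpha-\beta\ge0$, substitution yields
$$\big(k+\kappa+(1+\beta)y\big)B_k(y)-yB_k(y+1)=\big(\kappa+\beta(y+k)\big)B_k(y-1).$$
This identity also holds for $k=0$, where it is (7) at $n=y-1$. Therefore, for $0\le k\le\bar n-y$,
$$\mu_k(y-1)=\frac{\kappa+\beta(y+k)}{k+\kappa+(1+\beta)y-y\mu_k(y)}.\tag{10}$$

*Step 2. Binomial demand.* We use downward induction on $y$. At $y=\bar n$, the sequence has the single term 0. Suppose that the claim holds at some $y\ge1$. Put $d=\bar n-y$ and $C=y+|\beta|(d+1)>y$. By (10), for $0\le k\le d$,
$$\mu_k(y-1)=(d+1-k)\,\omega_k,\qquad \omega_k=|\beta|\sum_{j\ge0}\frac{\big(y\mu_k(y)\big)^j}{(k+C)^{j+1}}.$$
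Also $\mu_{d+1}(y-1)=0$. The series converges because $\mu_k(y)\le1$, and $(\omega_k)$ is completely monotone on $\{0,\dots,d\}$. For $i\ge1$ and $k+i\le d+1$,
$$(-\Delta)^i\mu_k(y-1)=(d+1-k-i)(-\Delta)^i\omega_k+i(-\Delta)^{i-1}\omega_k\ge0,$$
where the first term is omitted when $k+i=d+1$. This completes the induction.

*Step 3. Poisson and negative binomial demand.* Let $0\le\beta<1$ and write $\mu_k(y)=\beta+(1-\beta)\nu_k(y)$. The number $\mu_k(y)$ is a weighted average of the ratios $f(n+1)/f(n)=\beta+\kappa/(n+1)$ over $n\ge y$. Thus
$$0\le\nu_k(y)\le\frac{\kappa}{(1-\beta)(y+1)}.\tag{11}$$
Recursion (10) becomes $\nu_k(y-1)=\Psi_{y,k}(\nu_k(y))$, where
$$\Psi_{y,k}(x)=\frac{\kappa+\beta yx}{k+\kappa+y-(1-\beta)yx}=(\kappa+\beta yx)\sum_{j\ge0}\frac{\big((1-\beta)yx\big)^j}{(k+\kappa+y)^{j+1}}.$$
On $[0,\nu_k(y)]$, the denominator is at least $k+y$ by (11), the series converges, and $\Psi_{y,k}$ is nondecreasing. Consequently, if $(x_k)$ is completely monotone and $0\le x_k\le\nu_k(y)$, then $(\Psi_{y,k}(x_k))_k$ is completely monotone and $0\le\Psi_{y,k}(x_k)\le\nu_k(y-1)$.

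For each $Y$, set $x_k^Y(Y)=0$ and $x_k^Y(y-1)=\Psi_{y,k}(x_k^Y(y))$ for $1\le y\le Y$. All these sequences are completely monotone in $k$. It remains to show that they converge to $\nu_k(y)$.

Fix $k$. On $[0,\nu_k(y)]$,
$$\Psi_{y,k}'(x)\le\frac{\beta y(k+\kappa+y)+\kappa(1-\beta)y}{(k+y)^2},$$
and the right side tends to $\beta<1$ as $y\to\infty$. So there is a $y_0$ such that
$$0\le\nu_k(y)-x_k^Y(y)\le\nu_k(Y)\qquad(y_0\le y\le Y).$$
By (11), $x_k^Y(y)\to\nu_k(y)$ as $Y\to\infty$ for every $y\ge y_0$. Continuity of the maps $\Psi_{y,k}$ extends the convergence to $y<y_0$. Hence $(\nu_k(y))_k$, and with it $(\mu_k(y))_k$, is completely monotone. □
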